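\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\title{Top-$K$ Ranking from Pairwise Comparisons:\\ A Short Proof that Spectral Ranking is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit top-$K$ ranking in the Bradley-Terry-Luce model. Jang, Kim, Suh and Oh showed that if each pair among $n$ items is compared with probability $p\gtrsim\sqrt{\log n/n}$, then the spectral method \emph{Rank Centrality} finds the $K$ best items from an order-wise minimal number of samples. We give a short proof of their theorem. Its core is a deterministic inequality, obtained by applying the stationarity equation twice at the most overestimated item and twice at the most underestimated one. Scalar Hoeffding and Chernoff bounds do the rest. The proof needs no $\ell_2$ error bound, spectral gap, matrix concentration inequality or leave-one-out construction. A second short argument recovers the guarantee of the same authors for general comparison graphs.
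\end{abstract}

\noindent\textbf{Keywords:} Bradley-Terry-Luce model, Entrywise error, Maximum principle, Rank Centrality, Top-$K$ ranking.

\section{Introduction}

Search engines, recommendation systems and tournaments all have to pick out a few best items from noisy and incomplete comparisons. The standard statistical setting for this task is the Bradley-Terry-Luce (BTL) model \citep{BT52,Luce59}, in which each item has a hidden score. The scores are usually estimated by maximum likelihood estimation (MLE) or by the spectral method \emph{Rank Centrality} \citep{NOS17}, which returns the stationary distribution of a random walk that moves from losers to winners.

One badly estimated score is enough to spoil the top-$K$ set, so the error must be controlled in every coordinate. \citet{JKSO16} did this for Rank Centrality. Their main theorem shows that the method attains the optimal sample complexity on sufficiently dense random comparison graphs. The difficulty is that every coordinate of the stationary distribution depends on all the data. Their proof, like the later leave-one-out proofs, deals with this by starting from an $\ell_2$ perturbation theory for the walk and then passing from $\ell_2$ to $\ell_\infty$.

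{\bf Main contributions.} We prove that theorem without the $\ell_2$ theory (Theorem~\ref{thm:er}). Consider the ratio of estimated to true score. Stationarity says that the ratio at an item is nearly a weighted average of the ratios at the items it has beaten. Applying this twice shows that the largest ratio is close to an average over the items two steps away. In the dense regime that average gives weight at least of order $1/n$ to every other item. Hence the largest ratio is close to the plain mean of the ratios, and for the same reason so is the smallest. Lemma~\ref{lem:main} makes this precise in a few lines. It holds for every realization of the data, so the dependence between estimate and data never has to be handled. Section~\ref{sec:er} contains the entire proof.

\citet{JKSO16} deduce their main theorem from a bound for general graphs. We do not need that bound, but we give a short proof of it as well (Theorem~\ref{thm:general}), so that both of their guarantees for Rank Centrality are covered.

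{\bf Related work.} \citet{CS15} determined the sample complexity of top-$K$ ranking and attained it by refining a spectral estimate with coordinate-wise MLE. \citet{JKSO16} showed that the refinement can be dropped in the dense regime. They solve two nested recursions along the power iteration, and feed into them the $\ell_2$ bound of \citet{NOS17}. That bound rests in turn on an operator-norm estimate for the noise, a comparison theorem for Markov chains, and the spectral gap of the graph. The idea of looking two steps ahead, and the resulting threshold $np^2\gtrsim\log n$, are due to \citet{JKSO16}.

\citet{CFMW19} extended the theorem to $p\gtrsim\log n/n$, a wider range than we treat. They combine a spectral gap estimate, an operator-norm estimate and an eigenvector perturbation theorem with $n$ auxiliary leave-one-out chains. \citet{CGZ22} and \citet{LMS26} develop that method further. Recently, \citet{YM26} analyzed Rank Centrality on arbitrary graphs through the level sets of the error. On Erd\H{o}s-R\'enyi graphs their error bound has an extra factor $\log n$, so it does not give the optimal sample complexity.

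Our argument is closest to two older ideas. For the MLE, \citet{SY99} and \citet{YYX12} compare the items with extreme ratios through their common opponents. On Erd\H{o}s-R\'enyi graphs this loses a factor $1/p$ \citep[see][]{LSR22}, which \citet{HYTC20} reduce to $\log n/\log(np)$ by growing a chain of neighborhoods. In Markov chain theory, a Doeblin-type lower bound on transition probabilities, or more generally an ergodicity coefficient, controls the $\ell_1$ perturbation of the stationary distribution \citep{Seneta88}; see \citet{APA18} for $\ell_1$ bounds in spectral ranking. Lemma~\ref{lem:main} is a Doeblin-type argument applied to the ratios, where it gives an entrywise bound. We claim neither idea as new. Our contribution is to observe that, applied to two steps of the \emph{empirical} walk, they prove the whole theorem.

{\bf Notation.} We write $[n]=\{1,\dots,n\}$, with $n\ge2$, and $\one$ for the all-ones vector. Inequalities between vectors and absolute values of vectors are taken coordinate-wise. Logarithms are natural. Vertex $i$ has degree $d_i$, and $d_{\min}$ and $d_{\max}$ are the extreme degrees.

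\section{Problem Formulation}

{\bf Comparison model and assumptions.} The model is that of \citet{JKSO16}.
\begin{itemize}
\item \textit{Preference scores.} The items have scores $w_1\ge\dots\ge w_n$ in a fixed interval $[w_{\min},w_{\max}]$ of positive numbers. Thus $b:=w_{\max}/w_{\min}$ is a constant. Only ratios of scores matter, so we take $w_{\max}=1$, which gives $1/b\le w_i\le1$.
\item \textit{Comparison model.} The compared pairs are the edges of an undirected graph $\cG=([n],\cE)$. It is either a given connected graph or an Erd\H{o}s-R\'enyi graph $\cG_{n,p}$, whose edges are present independently with probability $p$.
\item \textit{Pairwise comparisons.} Each edge $\{i,j\}$ carries $L$ comparisons. The indicator $y_{ij}^{(\ell)}=1-y_{ji}^{(\ell)}$ that $i$ wins the $\ell$th of them has mean $w_i/(w_i+w_j)$. Given $\cG$, all comparisons are independent. We put $y_{ij}:=\frac1L\sum_{\ell}y_{ij}^{(\ell)}$ on edges, and $y_{ij}:=0$ otherwise, including when $i=j$.
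\end{itemize}

{\bf Performance metric and goal.} For $1\le K<n$, a ranking scheme succeeds if it outputs the set $[K]$. We want success with high probability from a small sample. The sample size is $L|\cE|$, which is about $n^2pL/2$ in the random model.

\section{Main Results}

The required sample size is governed by the separation
\[
\Delta_K:=\frac{w_K-w_{K+1}}{w_{\max}},
\]
which we assume positive. We measure the error of the distribution $\hat\pi$ computed by Rank Centrality by
\begin{equation}\label{eq:eps}
\varepsilon:=1-\frac{\min_i \hat\pi_i/w_i}{\max_i \hat\pi_i/w_i}.
\end{equation}
A suitable multiple $\hat w$ of $\hat\pi$ then satisfies $(1-\varepsilon)w\le\hat w\le w$. In particular, $\|\hat w-w\|_\infty\le\varepsilon\|w\|_\infty$.

We begin with a given graph. Let $\cL_{ij}:=1/d_i$ if $\{i,j\}\in\cE$, and $\cL_{ij}:=0$ otherwise. Let $\gamma$ be one minus the second largest absolute value of an eigenvalue of $\cL$, and let $\|\cL^2\|_{2,\infty}$ be the largest Euclidean norm of a column of $\cL^2$. For $\gamma>0$, put
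\[
\Gamma:=\frac{\sqrt n\,d_{\max}}{\gamma\,d_{\min}}\,\|\cL^2\|_{2,\infty}.
\]

\begin{theorem}\label{thm:general}
Let $\cG$ be a connected graph with $\gamma>0$. With probability at least $1-2n^{-2}$,
\[
\varepsilon\le69\,b^3\,\Gamma\sqrt{\frac{\log n}{Ld_{\max}}}.
\]
On this event, Rank Centrality outputs $[K]$ provided that
\[
L|\cE|\ge(70\,b^3\,\Gamma)^2\,\frac{|\cE|\log n}{d_{\max}\Delta_K^2}.
\]
\end{theorem}

This implies Theorem~1 of \citet{JKSO16}, which has $c_2+c_3\Gamma$ in place of $70b^3\Gamma$ and a further lower bound on $L$. The proof is in Section~\ref{sec:general}. The main theorem concerns random graphs.

\begin{theorem}\label{thm:er}
Let $\cG\sim\cG_{n,p}$ with $p\ge16b\sqrt{\log n/n}$, and let $L\ge1$. With probability at least $1-4n^{-2}$,
\begin{equation}\label{eq:linf}
\varepsilon\le444\,b^2\sqrt{\frac{\log n}{npL}}.
\end{equation}
On this event, Rank Centrality outputs $[K]$ provided that
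\begin{equation}\label{eq:sample}
\frac{n^2pL}{2}\ge10^5\,b^4\,\frac{n\log n}{\Delta_K^2}.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:er}. It does not use Theorem~\ref{thm:general}.

Theorem~3 of \citet{JKSO16} asserts that there are constants $c_4>1$, $c_5$ and $c_6$ for which the conditions
\[
p\ge c_4\sqrt{\frac{\log n}{n}},\qquad
L\ge\Big\lceil c_5\frac{\log n}{np}\Big\rceil,\qquad
\frac{n^2pL}{2}\ge c_6\frac{n\log n}{\Delta_K^2}
\]
ensure success with probability at least $1-4n^{-\alpha}$, where $\alpha=\min(1,3c_4^2/28)$. Theorem~\ref{thm:er} gives this with $c_4=16b$, $c_6=10^5b^4$ and any $c_5$, and with a smaller failure probability. Constants depend on the fixed range $b$ in their paper as in ours. The dependence can be removed from $c_4$ by using Theorem~\ref{thm:general}, as we check in Section~\ref{sec:cor}.

\begin{corollary}\label{cor:abs}
There is an absolute constant $C$ with the following property. If $\cG\sim\cG_{n,p}$ with $p\ge8\sqrt{\log n/n}$ and $n^2pL/2\ge Cb^6\,n\log n/\Delta_K^2$, then Rank Centrality outputs $[K]$ with probability at least $1-4n^{-2}$.
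\end{corollary}

\begin{remark}
The order $n\log n/\Delta_K^2$ in \eqref{eq:sample} is minimax optimal by the Fano-type lower bound of \citet[Theorem~2]{CS15}, which \citet[Theorem~2]{JKSO16} adapt to given graphs. That converse is a separate result, and we neither use nor reprove it.
\end{remark}

\begin{remark}
Our proofs bound $\varepsilon$ for all stationary distributions of the walk at once, so uniqueness need not be assumed. Under the sample size conditions above, they all satisfy $\varepsilon<\Delta_K<1$ and so have full support. The walk is then irreducible, and $\hat\pi$ is unique.
\end{remark}

\section{Conclusion and Future Work}

In the dense regime, the optimality of Rank Centrality follows from three properties of the data. The weighted wins and losses of each item nearly cancel, no degree is large, and any two items are joined by many chains of two wins. Each property is a tail bound for a sum of independent bounded variables. Only the last one needs $np^2\gtrsim\log n$. It would be interesting to find an equally direct argument for $p\asymp\log n/n$, where the theorem remains true \citep{CFMW19} but most pairs of items have no common opponent.

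\section{Proof of Theorem~\ref{thm:er}}\label{sec:er}

\subsection{Algorithm Description}

Rank Centrality \citep{NOS17} uses the walk that moves from $j$ to $i\ne j$ with probability $y_{ij}/d_{\max}$ and otherwise stays at $j$. It computes a stationary distribution $\hat\pi$ and outputs the indices of its $K$ largest entries. Stationarity means that
\begin{equation}\label{eq:stat}
\sum_j y_{ij}\hat\pi_j=\hat\pi_i\sum_j y_{ji}\qquad(i\in[n]).
\end{equation}

\subsection{Proof Outline}\label{sec:outline}

Let $u$ be the vector of ratios $\hat\pi_i/w_i$, rescaled so that $\max_iu_i=1$. By \eqref{eq:eps}, $\min_iu_i=1-\varepsilon\ge0$. The algorithm succeeds whenever $\varepsilon<\Delta_K$, because for $i\le K<j$ we then have
\begin{equation}\label{eq:success}
w_iu_i\ge w_K-\varepsilon>w_{K+1}\ge w_ju_j.
\end{equation}
Define
\[
A_{ij}:=y_{ij}w_j\in[0,1],\qquad
\xi_i:=\sum_j(A_{ij}-A_{ji}),\qquad
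\rho:=\min_{i\ne k}\,(A^2)_{ik}.
\]
Equation \eqref{eq:stat} reads $\sum_jA_{ij}u_j=u_i\sum_jA_{ji}$. Subtracting both sides from $u_i\sum_jA_{ij}$ gives
\begin{equation}\label{eq:balance}
\sum_jA_{ij}(u_i-u_j)=\xi_iu_i\qquad(i\in[n]).
\end{equation}
We need one deterministic inequality and two routine tail estimates.

\begin{lemma}\label{lem:main}
For every graph and all outcomes, $\;n\rho\,\varepsilon\le4d_{\max}\|\xi\|_\infty$.
\end{lemma}

\begin{lemma}\label{lem:xi}
Given any graph, with probability at least $1-2n^{-2}$ we have $|\xi_i|\le\sqrt{6d_i\log n/L}$ for all $i$.
\end{lemma}

\begin{lemma}\label{lem:rho}
Let $\cG\sim\cG_{n,p}$ with $p\ge16b\sqrt{\log n/n}$. With probability at least $1-2n^{-2}$ we have $\rho\ge np^2/(16b^2)$ and $d_{\max}\le2np$.
\end{lemma}

Together they show that, with probability at least $1-4n^{-2}$,
\[
\varepsilon\le\frac{4\cdot2np\cdot\sqrt{12np\log n/L}}{n\cdot np^2/(16b^2)}
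=128\sqrt{12}\;b^2\sqrt{\frac{\log n}{npL}}.
\]
This gives \eqref{eq:linf}. Since $444^2<2\cdot10^5$, condition \eqref{eq:sample} then yields $\varepsilon<\Delta_K$, and the theorem follows.

\subsection{Proof of Lemma~\ref{lem:main}}

Write $d=d_{\max}$ and $\eta=\|\xi\|_\infty$. Let $v$ be either of the vectors
\[
\one-u,\qquad u-(1-\varepsilon)\one.
\]
In both cases $v\ge0$, and $v_s=0$ for some $s$. By \eqref{eq:balance}, $\sum_jA_{ij}(v_j-v_i)=\pm\xi_iu_i\le\eta$ for all $i$. The matrix $A$ is nonnegative with row sums at most $d$, so
\[
Av\le dv+\eta\one,\qquad\text{and hence}\qquad A^2v\le dAv+d\eta\one\le d^2v+2d\eta\one.
\]
At coordinate $s$, where $v_s=0$, this gives
\[
\rho\sum_kv_k\le(A^2v)_s\le2d\eta.
\]
The two choices of $v$ add up to $\varepsilon\one$. Adding their two inequalities gives $n\rho\,\varepsilon\le4d\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:xi}}

Since $y_{ji}=1-y_{ij}$ on edges,
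\[
L\xi_i=\sum_{j:\{i,j\}\in\cE}\ \sum_{\ell=1}^L\Big((w_i+w_j)\,y_{ij}^{(\ell)}-w_i\Big).
\]
These $Ld_i$ terms are independent and have mean zero, and each lies in an interval of length at most $2$. By Hoeffding's inequality \eqref{eq:hoeffding}, $|L\xi_i|>\sqrt{6Ld_i\log n}$ has probability at most $2n^{-3}$. Take a union bound over $i$. \qed

\subsection{Proof of Lemma~\ref{lem:rho}}

Here we use the randomness of the graph and of the outcomes together. Entries of $A$ that belong to different unordered pairs are independent, and for $i\ne j$,
\[
\mathbb{E}A_{ij}=p\,\frac{w_iw_j}{w_i+w_j}\ge\frac{p}{2b}.
\]
Thus, for $i\ne k$, the entry $(A^2)_{ik}=\sum_{j\ne i,k}A_{ij}A_{jk}$ is a sum of $n-2$ independent variables in $[0,1]$. The hypothesis and $p\le1$ force $n\ge4$, so its mean is at least $np^2/(8b^2)\ge32\log n$. By the Chernoff bound \eqref{eq:chernoff}, it falls below $np^2/(16b^2)$ with probability at most $n^{-4}$.

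Likewise, $d_i$ is binomial with mean $(n-1)p\ge32\log n$, so it exceeds $2np$ with probability at most $n^{-3}$. Take a union bound over the pairs and the vertices. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{sec:general}

\subsection{Proof Outline}

We keep the notation of Section~\ref{sec:outline}. Put $\tau:=\sqrt{6\log n/L}$ and work on the event of Lemma~\ref{lem:xi}, on which $|\xi_i|\le\tau\sqrt{d_i}$ for all $i$. The rest of the proof is deterministic. Following \citet{JKSO16}, we combine an $\ell_2$ bound with two steps of the walk. We can avoid matrix concentration because, whatever the outcomes,
\begin{equation}\label{eq:sym}
A_{ij}+A_{ji}=y_{ij}w_j+(1-y_{ij})w_i\ge1/b\qquad\text{for }\{i,j\}\in\cE.
\end{equation}
Define
\[
\bar u:=\frac{\sum_id_iu_i}{\sum_id_i}\in[0,1],\qquad x:=u-\bar u\one,\qquad V:=\Big(\sum_id_ix_i^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:energy}
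On this event, $V\le2b\tau\sqrt n/\gamma$.
\end{lemma}

\begin{lemma}\label{lem:step}
On this event, $|x|\le2b\,\cL|x|+(2b\tau/\sqrt{d_{\min}})\one$.
\end{lemma}

Applying Lemma~\ref{lem:step} twice and using $\cL\one=\one$ gives
\[
|x|\le4b^2\cL^2|x|+\frac{6b^2\tau}{\sqrt{d_{\min}}}\one.
\]
For the first term, the symmetry $d_i(\cL^2)_{ik}=d_k(\cL^2)_{ki}$, the Cauchy-Schwarz inequality and Lemma~\ref{lem:energy} give
\[
(\cL^2|x|)_i=\frac1{d_i}\sum_k(\cL^2)_{ki}\,d_k|x_k|
\le\frac{\sqrt{d_{\max}}}{d_{\min}}\|\cL^2\|_{2,\infty}V
\le\frac{2b\Gamma\tau}{\sqrt{d_{\max}}}.
\]
For the second term, note that the entries of $\cL^2$ add up to $n$. Some column therefore has sum at least $1$, and so has norm at least $1/\sqrt n$. As $\gamma\le1$, we get $\Gamma\ge d_{\max}/d_{\min}$, and hence $1/\sqrt{d_{\min}}\le\Gamma/\sqrt{d_{\max}}$. Altogether,
\[
\varepsilon\le2\|x\|_\infty\le\frac{28b^3\Gamma\tau}{\sqrt{d_{\max}}}\le69\,b^3\Gamma\sqrt{\frac{\log n}{Ld_{\max}}}.
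\]
Under the stated sample size condition this is less than $\Delta_K$, and \eqref{eq:success} applies.

\subsection{Proof of Lemma~\ref{lem:energy}}

This is the usual Dirichlet form computation. Expand $(u_i-u_j)^2=2u_i(u_i-u_j)-(u_i^2-u_j^2)$. By \eqref{eq:balance} and the definition of $\xi$,
\[
\sum_{i,j}A_{ij}(u_i-u_j)^2=2\sum_i\xi_iu_i^2-\sum_i\xi_iu_i^2=\sum_i\xi_i(u_i^2-\bar u^2),
\]
where the last step uses $\sum_i\xi_i=0$. The right side is at most $2\tau\sum_i\sqrt{d_i}\,|x_i|\le2\tau\sqrt n\,V$. By \eqref{eq:sym}, the left side is at least
\[
\frac1b\sum_{\{i,j\}\in\cE}(x_i-x_j)^2=\frac1b\sum_id_ix_i\,(x-\cL x)_i\ge\frac{\gamma}{b}V^2.
\]
The last inequality holds because $\cL$ is self-adjoint for the inner product with weights $d_i$, and $x$ is orthogonal to $\one$ in that inner product. Comparing the two bounds proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

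Let $m_i:=\sum_j(A_{ij}+A_{ji})$, so that $\sum_jA_{ij}=(m_i+\xi_i)/2$. Then \eqref{eq:balance} reads $\frac12(m_i+\xi_i)x_i-(Ax)_i=\xi_iu_i$, which rearranges to
\[
\frac{m_i}{2}\,x_i=(Ax)_i+\xi_i\,\frac{u_i+\bar u}{2}.
\]
The right side is at most $d_i(\cL|x|)_i+\tau\sqrt{d_i}$ in absolute value. By \eqref{eq:sym}, $m_i\ge d_i/b$. Dividing by $m_i/2$ proves the lemma. \qed

\section{Proof of Corollary~\ref{cor:abs}}\label{sec:cor}

The hypothesis and $p\le1$ force $n\ge8$. Each degree is binomial with mean $(n-1)p$, and the number of common neighbors of two distinct vertices is binomial with mean $(n-2)p^2$. Both means are at least $48\log n$. By \eqref{eq:chernoff} and a union bound, with probability at least $1-2n^{-4}$ all degrees lie in $[np/3,\,2np]$ and all numbers of common neighbors lie in $[np^2/3,\,2np^2]$.

Fix such a graph. It is connected. The entry $(\cL^2)_{ik}$ is the sum of $1/(d_id_j)$ over the common neighbors $j$ of $i$ and $k$, so
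\[
\frac1{12n}\le(\cL^2)_{ik}\le\frac{18}{n}\quad(i\ne k),\qquad\qquad
\frac1n\le(\cL^2)_{ii}\le\frac3{np}\le\frac1{\sqrt n}.
\]
The upper bounds give $\sqrt n\,\|\cL^2\|_{2,\infty}\le19$. By the lower bounds, $B:=\cL^2-\frac1{12n}\one\one^{\top}$ is nonnegative with row sums $11/12$. A left eigenvector of $\cL$ with eigenvalue $\lambda\ne1$ has coordinate sum zero, so it is a left eigenvector of $B$ with eigenvalue $\lambda^2$. Hence $\lambda^2\le11/12$, and $\gamma\ge1/24$.

Thus $\Gamma\le19\cdot6\cdot24$ and $d_{\max}\ge np/3$. Theorem~\ref{thm:general}, applied conditionally on the graph, gives the corollary. \qed

\appendix
\section*{Appendix A. Scalar Tail Bounds}

We use two textbook inequalities. Let $X$ be a sum of $N$ independent random variables, and let $\mu=\mathbb{E}X$. If each summand lies in an interval of length at most $2$, then for $t>0$ \citep[Theorem~2]{Hoeffding63},
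\begin{equation}\label{eq:hoeffding}
\mathbb{P}\big[|X-\mu|>t\big]\le2e^{-t^2/(2N)}.
\end{equation}
If each summand lies in $[0,1]$, then \citep[Theorem~1.1]{DP09}
\begin{equation}\label{eq:chernoff}
\mathbb{P}[X<\mu/2]\le e^{-\mu/8},\qquad\mathbb{P}[X>2\mu]\le e^{-\mu/3}.
\end{equation}

\end{document}
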